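\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\E}{\mathsf{E}}

\newtheorem{state}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}

\begin{document}

\title{On the measure of cluster structures in compact metric spaces:
a short proof of Pushnyakov's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let a compact metric space carry a Borel probability measure. Suppose that the
distance between two independent random points lies in $(r,3r]$ with
probability at most $\alpha$, and that $k+1$ such points are pairwise more than
$r$ apart with probability at most $\beta$. Pushnyakov proved that some $k$
sets of diameter at most $2r$, at mutual distances at least $r$, cover all but
$(2k+1)\sqrt{\alpha}+(k(e+1)+1)\beta^{1/(k+1)}$ of the measure. We prove this
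by choosing $k$ centres at random and estimating two moments. The argument
gives the smaller error $\sqrt{2k\alpha}+\beta^{1/k}$, which is optimal up to an
absolute factor when $k\gs3$, $2k\alpha\ls1$ and $\beta\ls1$. It also allows
$(r,3r]$ to be replaced by $(r,2r]$.

\textit{Keywords}: clustering, compact metric space, Borel measure, anticlique,
random choice of centres.
\end{abstract}

\section{Introduction}

A metric on a set of data is well suited to clustering when most objects fall
into a few tight groups with gaps between them. One would like to recognize
this situation from the statistics of distances alone.
Pushnyakov~\cite{push1} showed that two conditions suffice in a compact metric
space with a finite Borel measure: distances of \textit{medium} length are
rare, and so are collections of $k+1$ mutually distant points. His theorem
bounds from below the measure that can then be covered by $k$ separated
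clusters.

The proof in~\cite{push1} starts with a finite space and partitions it greedily
by means of clusters of maximal cardinality. The sizes of the parts are
controlled through an extremal problem for symmetric polynomials. The loss
inside each part is controlled through a maximal matching and a further count
of distant collections. Finite approximation and the Blaschke selection theorem
then give the compact case. The sequel~\cite{push2} follows the same scheme and
improves the bound under an additional hypothesis, which we do not consider
here. We know of no other proof of the theorem.

We keep from~\cite{push1} the plan of removing a cluster together with a buffer
around it and repeating. Our cluster, however, is cut out by a ball about a
\textit{random} remaining point. This is the pivot rule of Ailon, Charikar and
Newman~\cite{acn} for correlation clustering; versions with a limited number of
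pivots are studied in~\cite{bgk}. Sampling mutually distant representatives was
used by Alon, Dar, Parnas and Ron~\cite{adpr} to test whether a set can be
clustered, with no separation required between the clusters. The product
identity in Section~\ref{sec:anti} is the one behind Knuth's estimator for the
size of a search tree~\cite{knuth}.

What we add is the observation that, with this choice, each of the two
hypotheses directly bounds a moment of one part of the uncovered measure. The
proof occupies Sections~\ref{sec:random}--\ref{sec:measure}. It works in the
given space, without discretization, and uses only the triangle inequality,
Fubini's theorem and Jensen's inequality. Section~\ref{sec:sharp}, which is not
needed for the proof, shows by examples how far the resulting bound can be
improved.

\section{Statement of the problem}

Let $(X,\rho)$ be a separable pseudometric space with a finite Borel measure
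$\mu$. This includes both settings of~\cite{push1}: compact metric spaces, and
finite spaces in which distinct points may be at distance zero. Separability is
needed only to make $\rho$ measurable with respect to the product
$\sigma$-algebra. Fix $r>0$ and an integer $k\gs1$. The terminology is that
of~\cite{push1}.

\begin{dfn}
An $r$-cluster structure of order $k$ is a family
$\mathcal{X}=\{X_1,\dots,X_k\}$ of Borel sets, called clusters, such that each
$X_i$ has diameter at most $2r$, and $\rho(y,z)\gs r$ whenever $y\in X_i$,
$z\in X_j$ and $i\ne j$. Its measure is $\mu(\mathcal{X})=\sum_{i=1}^k\mu(X_i)$.
\end{dfn}

Clusters may be empty, as is unavoidable already for a one-point space. An
\textit{edge} is an ordered pair $(x,y)\in X^2$; it is \textit{medium} if
$r<\rho(x,y)\ls3r$. An ordered tuple of $n$ points with all pairwise distances
greater than $d$ is a \textit{$d$-anticlique of order $n$}. Writing $\mu^n$ for
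the product measure, we can state the hypotheses of~\cite{push1} as
\begin{align}
\mu^2\{(x,y)\colon r<\rho(x,y)\ls3r\}&\ls\alpha\,\mu(X)^2,
\label{eq:med}\\
\mu^{k+1}\{\text{$r$-anticliques of order $k+1$}\}&\ls\beta\,\mu(X)^{k+1},
\label{eq:anti}
\end{align}
where $\alpha,\beta\gs0$. The goal is to deduce that a structure
$\mathcal{X}^*$ of order $k$ and of maximal measure satisfies
\begin{equation}
\mu(\mathcal{X}^*)\gs
\Bigl(1-(2k+1)\sqrt{\alpha}-\bigl(k(e+1)+1\bigr)\beta^{\frac1{k+1}}\Bigr)\mu(X).
\label{eq:goal}
\end{equation}
For this it is enough to exhibit one structure of at least this measure. We
shall use only the following consequences of~\eqref{eq:med}
and~\eqref{eq:anti}:
\begin{align}
\mu^2\{(x,y)\colon r<\rho(x,y)\ls2r\}&\ls\alpha\,\mu(X)^2,
\label{eq:med2}\\
\mu^{k+1}\{\text{$2r$-anticliques of order $k+1$}\}&\ls\beta\,\mu(X)^{k+1}.
\label{eq:anti2}
\end{align}
All these inequalities are homogeneous in $\mu$, and the case $\mu(X)=0$ is
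trivial. In the proofs we therefore take $\mu(X)=1$.

\section{The random cluster structure}\label{sec:random}

Put $Y_0=X$. For $i=1,\dots,k$ in turn, draw a point $x_i$ from the normalized
restriction of $\mu$ to $Y_{i-1}$; if $\mu(Y_{i-1})=0$, draw it from $\mu$
instead. Split $Y_{i-1}$ into a cluster, a buffer and a remainder:
\begin{align*}
X_i&=\{y\in Y_{i-1}\colon \rho(x_i,y)\ls r\},\\
A_i&=\{y\in Y_{i-1}\colon r<\rho(x_i,y)\ls2r\},\\
Y_i&=\{y\in Y_{i-1}\colon \rho(x_i,y)>2r\}.
\end{align*}

For every outcome, $\mathcal{X}=\{X_1,\dots,X_k\}$ is an $r$-cluster structure.
Indeed, $X_i$ lies in a ball of radius $r$. If $i<j$, $y\in X_i$ and
$z\in X_j\subset Y_i$, then $\rho(y,z)\gs\rho(x_i,z)-\rho(x_i,y)>r$.

Write $u_i=\mu(Y_i)$, $a_i=\mu(A_i)$ and $a=a_1+\dots+a_k$. The uncovered
points are those of the buffers and of the last remainder, so
\begin{equation}
1-\mu(\mathcal{X})=a+u_k.
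\label{eq:loss}
\end{equation}
By Fubini's theorem, $u_i$ and $a_i$ are measurable functions of
$x_1,\dots,x_i$. By the choice of $x_i$, every bounded measurable function
$f=f(x_1,\dots,x_i)$ satisfies
\begin{equation}
\E\,[\,u_{i-1}f\mid x_1,\dots,x_{i-1}\,]=\int_{Y_{i-1}}f\,d\mu(x_i).
\label{eq:step}
\end{equation}
This includes the case $u_{i-1}=0$, when both sides vanish.

\section{A lower bound for the measure of anticliques}\label{sec:anti}

We first show that a large remainder forces many anticliques.

\begin{state}\label{st:remainder}
If~\eqref{eq:anti2} holds, then $\E\,u_k^k\ls\beta$.
\end{state}

\begin{proof}
Since $1=u_0\gs u_1\gs\dots\gs u_k$, we have $u_k^k\ls u_0u_1\cdots u_k$. Write
$u_k=\int_{Y_k}d\mu(x_{k+1})$ and apply~\eqref{eq:step} for $i=k,k-1,\dots,1$.
This gives
$$
\E\,[u_0u_1\cdots u_k]
=\int_{Y_0}\int_{Y_1}\cdots\int_{Y_k}d\mu(x_{k+1})\cdots d\mu(x_2)\,d\mu(x_1).
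$$
The condition $x_j\in Y_{j-1}$ means that $\rho(x_i,x_j)>2r$ for all $i<j$.
Hence the integral is exactly the measure of the $2r$-anticliques of order
$k+1$, which is at most $\beta$.
\end{proof}

\section{A bound for the measure of the random $r$-cluster structure}
\label{sec:measure}

In the same way, large buffers force many medium edges.

\begin{state}\label{st:buffer}
If~\eqref{eq:med2} holds, then $\E\,a^2\ls2k\alpha$.
\end{state}

\begin{proof}
The sets $A_i,\dots,A_k$ are disjoint subsets of $Y_{i-1}$, so
$$
a^2\ls2\sum_{i=1}^k(a_i+\dots+a_k)\,a_i\ls2\sum_{i=1}^ku_{i-1}a_i .
$$
By~\eqref{eq:step} and~\eqref{eq:med2}, each term of the last sum satisfies
\[
\E\,[u_{i-1}a_i]=\E\int_{Y_{i-1}}a_i\,d\mu(x_i)
\ls\int_X\mu\{y\colon r<\rho(x,y)\ls2r\}\,d\mu(x)\ls\alpha.\qedhere
\]
\end{proof}

\begin{thm}\label{th:main}
Let $(X,\rho)$ be a separable pseudometric space with a finite Borel measure
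$\mu$ satisfying~\eqref{eq:med2} and~\eqref{eq:anti2}. Then there is an
$r$-cluster structure $\mathcal{X}$ of order $k$ with
$$
\mu(\mathcal{X})\gs\bigl(1-\sqrt{2k\alpha}-\beta^{1/k}\bigr)\mu(X).
$$
\end{thm}

\begin{proof}
By~\eqref{eq:loss}, Jensen's inequality and Propositions~\ref{st:remainder}
and~\ref{st:buffer},
$$
\E\,[1-\mu(\mathcal{X})]=\E\,a+\E\,u_k
\ls(\E\,a^2)^{1/2}+(\E\,u_k^k)^{1/k}\ls\sqrt{2k\alpha}+\beta^{1/k}.
$$
For some outcome, $1-\mu(\mathcal{X})$ does not exceed its mean.
\end{proof}

The main result of~\cite{push1} (Theorems~1 and~2 there) follows at once.

\begin{thm}[Pushnyakov]
Suppose that~\eqref{eq:med} and~\eqref{eq:anti} hold in a compact metric space
with a finite Borel measure, or in a finite pseudometric space with the uniform
measure. Then~\eqref{eq:goal} holds for every $r$-cluster structure
$\mathcal{X}^*$ of order $k$ of maximal measure.
\end{thm}

\begin{proof}
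For $\beta>1$ the bound is trivial. For $\beta\ls1$ we have
$\beta^{1/k}\ls\beta^{1/(k+1)}$, and also $\sqrt{2k}\ls2k+1$.
Since~\eqref{eq:med} and~\eqref{eq:anti} imply~\eqref{eq:med2}
and~\eqref{eq:anti2}, Theorem~\ref{th:main} provides a structure $\mathcal{X}$
whose measure is at least the right-hand side of~\eqref{eq:goal}. Finally,
$\mu(\mathcal{X}^*)\gs\mu(\mathcal{X})$.
\end{proof}

\section{Sharpness of the bound}\label{sec:sharp}

Call four points $x,\,x+s,\,x+2s,\,x+3s$ of the real line a \textit{chain} if
$2r/3<s<r$. An $r$-anticlique contains at most two points of a chain, because
any three of them include two neighbours. No $r$-cluster structure covers a
whole chain: neighbours would lie in the same cluster, and that cluster would
have diameter at least $3s>2r$.

It is suggested in~\cite{push1} that the endpoint $3r$ in~\eqref{eq:med} might
be lowered. By Theorem~\ref{th:main} it can be lowered to $2r$. For $k\gs2$ it
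cannot be lowered to any $R\in(r,2r)$. Indeed, a chain with $2s>R$ and the
uniform probability measure has no distances in $(r,R]$ and no $r$-anticliques
of order $k+1$, yet every structure in it has measure at most $3/4$.

We now turn to the error term. An example with uncovered measure
$\beta^{1/k}/(k+1)$ is given in~\cite[Proposition~1]{push2}. The second space
below is a variant of it.

\begin{state}
Let $k\gs3$, $0<2k\alpha\ls1$ and $0<\beta\ls1$. There is a finite subset of
the line, with a probability measure satisfying~\eqref{eq:med}
and~\eqref{eq:anti}, in which every $r$-cluster structure $\mathcal{X}$ of
order $k$ has
$$
1-\mu(\mathcal{X})\gs\tfrac1{11}\bigl(\sqrt{2k\alpha}+\beta^{1/k}\bigr).
$$
\end{state}

\begin{proof}
Put $m=\lfloor(k-1)/2\rfloor$, so that $k/4\ls m\ls k/2$. The first space
consists of $m$ chains and one extra point, these $m+1$ sets being more than
$3r$ apart. Each point of a chain has mass $w=\sqrt{\alpha/(6m)}$. The extra
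point has mass $1-4mw$, which is positive because $(4mw)^2=8m\alpha/3<1$. The
medium edges have measure $6mw^2=\alpha$, and an $r$-anticlique has at most
$2m+1\ls k$ points. Every structure misses a point of each chain, and hence a
measure of at least $mw\gs\sqrt{k\alpha/24}\gs\frac17\sqrt{2k\alpha}$.

Put $t=\frac12\beta^{1/k}$. The second space consists of one point of mass
$1-t$ and $2k$ light points of mass $t/(2k)$ each, all more than $3r$ apart. It
has no medium edges. An $r$-anticlique of order $k+1$ contains at least $k$
light points, so these anticliques have measure at most
$(k+1)t^k\ls(2t)^k=\beta$. Every structure of order $k$ covers at most $k$
points, and so misses a measure of at least $t/2=\frac14\beta^{1/k}$.

Since $\max\{p/7,\,q/4\}\gs(p+q)/11$, one of the two spaces has the required
property.
\end{proof}

\end{document}
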